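# Real spectra for symmetric multiple saddle-point matrices with rescaled block-triangular preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric block-tridiagonal multiple saddle-point matrix with an inexact block-triangular preconditioner generally has complex eigenvalues. We ask whether these can be removed by rescaling the diagonal blocks of the preconditioner, and at what price. Given spectral bounds for these blocks relative to the exact Schur complements, two scalars suffice for any number $N+1$ of blocks. An even–odd form of the preconditioner, with the same spectrum and the same cost, then admits the conjugate gradient method. We find the exact threshold for such alternating scalings. Finally, suppose that $N\ge2$ and that the upper and lower bounds for each block have ratio $\kappa\ge2$. Among all scalings that guarantee a real spectrum from these bounds alone, the smallest worst-case value of $\lambda_{\max}/\lambda_{\min}$ lies between $(\kappa N/10)^3$ and $(3\kappa N)^3$.

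## 1. Introduction

This paper concerns Krylov subspace methods for the linear system $\mathcal A\boldsymbol x=\boldsymbol b$ with preconditioner $\mathcal P$, where

$$
\mathcal A=\begin{bmatrix}A_0&B_1^\top&&\\ B_1&-A_1&\ddots&\\ &\ddots&\ddots&B_N^\top\\ &&B_N&(-1)^NA_N\end{bmatrix},\qquad
\mathcal P=\begin{bmatrix}\widehat S_0&B_1^\top&&\\ &-\widehat S_1&\ddots&\\ &&\ddots&B_N^\top\\ &&&(-1)^N\widehat S_N\end{bmatrix}. \tag{1}
$$

Throughout, $N\ge1$ and the blocks $A_k\in\mathbb R^{n_k\times n_k}$ are symmetric positive semi-definite. The Schur complements $S_0=A_0$ and $S_k=A_k+B_kS_{k-1}^{-1}B_k^\top$ are assumed symmetric positive definite (SPD), as are their approximations $\widehat S_k$.

If $\widehat S_k=S_k$ for all $k$, the only eigenvalue of $\mathcal P^{-1}\mathcal A$ is $1$; see, e.g., [6]. Inexact blocks produce complex (that is, non-real) eigenvalues. These have been studied for $N=1$ in [13, 16] and for $N=2$ in [1, 4], with a variant in [10]. For arbitrary $N$, Bergamaschi, Bergamaschi and Pearson [3] prove that they satisfy $|\lambda-1|<1$, and bound the real eigenvalues by roots of recursively defined polynomials. In their experiments $|\lambda-1|$ reaches $0.9999985$ with five blocks. The GMRES iteration counts nevertheless correlate with the square root of the ratio of the extremal real eigenvalues, as one would expect of the conjugate gradient (CG) method.

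This suggests the following question. *Can the complex eigenvalues be removed by multiplying the blocks $\widehat S_k$ by scalars, and how large must $\lambda_{\max}/\lambda_{\min}$ then become?*

For $N=1$, Bramble and Pasciak [5] showed that the scaling $\widehat S_0\prec A_0$ gives a real spectrum and a CG method. Variants of their construction are studied in [7, 9, 14, 17]. After an even–odd permutation, their argument covers more blocks if all even-numbered, or all odd-numbered, $A_k$ are positive definite. It does not cover, for example, $A_1=A_2=0$. Likewise, the conditions in [3] that exclude complex eigenvalues either involve the eigenvector or require the odd-numbered $A_k$ to be definite. To our knowledge the general question has not been considered.

Suppose that the spectrum of $\widehat S_k^{-1}S_k$ is known to lie in an interval $[\alpha_k,\beta_k]$ with $0<\alpha_k<\beta_k$. We prove the following.

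- Enlarging the even-numbered blocks by one factor and shrinking the odd-numbered blocks by another makes all eigenvalues real and positive. This yields a CG method for an even–odd form of $\mathcal P$, and a square-root convergence bound for GMRES with $\mathcal P$ itself (Theorem 1 and Corollary 1).
- Every scaling that guarantees a real spectrum from the intervals alone alternates between small and large blocks up to some index, apart from a possible exception at $k=0$. Beyond that index the intervals decrease and do not overlap (Theorem 2).
- If $\beta_k\le1$ for even $k$ and $\beta_k>1$ for odd $k$, one scalar recurrence decides whether a real spectrum is guaranteed (Theorem 3).
- If $N\ge2$ and $\beta_k/\alpha_k=\kappa\ge2$ for all $k$, the best scaling that guarantees a real spectrum has worst-case ratio $\lambda_{\max}/\lambda_{\min}$ of exact order $(\kappa N)^3$ (Theorem 4).

Several of our tools are classical. The reordering argument is Young's for consistently ordered matrices [18]. Our inner product is the Bramble–Pasciak form, shifted in the way that [2, 11] shift the form of a saddle-point matrix with a negated block row. The direction of our scaling is opposite to that of [5], and agrees with that used by Schöberl and Zulehner [15] for a symmetric indefinite preconditioner with two blocks. The necessary conditions use the principle that real eigenvalues of opposite sign characteristic can leave the real axis when they collide [8].

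Section 2 defines the problem classes and the even–odd preconditioner. Section 3 constructs scalings with real spectrum, and Section 4 derives necessary conditions. Section 5 determines the order of the optimal ratio, and Section 6 concludes.

## 2. Block-triangular preconditioner and its rescalings

We compare $\widehat S_k$ with the exact Schur complement. In [3] it is compared with $A_k+B_k\widehat S_{k-1}^{-1}B_k^\top$, which itself changes when the blocks are rescaled.

**Definition 1.** For $0<\alpha_k<\beta_k$, let $\mathcal C(\boldsymbol\alpha,\boldsymbol\beta)$ be the class of all pairs (1), of arbitrary block sizes, such that

$$\alpha_k\widehat S_k\preceq S_k\preceq\beta_k\widehat S_k,\qquad k=0,\dots,N .$$

The class is *real* if $\mathcal P^{-1}\mathcal A$ has only real eigenvalues for every member. In that case $K(\boldsymbol\alpha,\boldsymbol\beta)$ denotes the supremum of $\lambda_{\max}/\lambda_{\min}$ over the class. We set

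$$K^*(N,\kappa)=\inf\{K(\boldsymbol\alpha,\boldsymbol\beta):\ \mathcal C(\boldsymbol\alpha,\boldsymbol\beta)\text{ is real and }\beta_k=\kappa\alpha_k\text{ for all }k\}.$$

Replacing $\widehat S_k$ by $\widehat S_k/\tau_k$ multiplies $[\alpha_k,\beta_k]$ by $\tau_k$. Thus the infimum runs over all choices of $N+1$ scaling factors that guarantee a real spectrum.

After a congruence with $\operatorname{diag}(S_k^{-1/2})$ we may assume that $S_k=I$. With the convention $B_0=0$, this means

$$A_k=I-B_kB_k^\top,\qquad \|B_k\|\le1,\qquad \beta_k^{-1}I\preceq\widehat S_k\preceq\alpha_k^{-1}I. \tag{2}$$

Conversely, all data satisfying (2) define a member of the class. We use this normalization in the proofs unless stated otherwise.

**Remark 1.** We allow empty blocks and rank-deficient $B_k$. Imposing the assumptions of [3], namely $n_k\le n_{k-1}$ and $B_k$ of full rank, changes neither the reality of a class nor the value of $K$. Indeed, we can append uncoupled unknowns until all $n_k$ are equal, and then approximate each $B_k$ in (2) by an invertible contraction. Moreover, a class is closed under direct sums. Hence $K$ is the supremum of all its eigenvalues divided by their infimum.

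Block elimination in $\mathcal A-\lambda\mathcal P$ produces the diagonal blocks $(-1)^kY_k(\lambda)$, where

$$Y_0=A_0-\lambda\widehat S_0,\qquad Y_k=A_k-\lambda\widehat S_k+(1-\lambda)B_kY_{k-1}^{-1}B_k^\top. \tag{3}$$

We call the $Y_k$ *pivots*. Up to signs and a congruence, they are the matrix functions used in [3]. We have $\det(\mathcal A-\lambda\mathcal P)=\pm\prod_k\det Y_k$.

Collecting the even-numbered and the odd-numbered blocks, we write

$$\mathcal A=\begin{bmatrix}A_e&B^\top\\ B&-A_o\end{bmatrix},\qquad\text{and define}\qquad \mathcal P_c=\begin{bmatrix}\widehat S_e&0\\ B&-\widehat S_o\end{bmatrix}.$$

Here $A_e,A_o,\widehat S_e,\widehat S_o$ are block diagonal. Like $\mathcal P$, the *even–odd preconditioner* $\mathcal P_c$ requires one solve with each $\widehat S_k$ and $N$ products with coupling blocks. Put

$$X=\mathcal P^{-1}\mathcal A,\qquad X_c=\mathcal P_c^{-1}\mathcal A,\qquad j_k=\lceil k/2\rceil,\qquad m=\lceil N/2\rceil .$$

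**Lemma 1.** *The matrices $X$ and $X_c$ have the same characteristic polynomial. For every polynomial $\varphi$ and all block indices $k,l$ in the original numbering,*

$$\big[(I-X)^m\varphi(X)\mathcal P^{-1}\big]_{kl}=\big[(I-X_c)^{m+j_l-j_k}\varphi(X_c)\mathcal P_c^{-1}\big]_{kl}. \tag{4}$$

*Proof.* For $\lambda\ne1$ let $Z=\operatorname{diag}((1-\lambda)^{j_k}I)$. Comparison of the blocks gives $\mathcal A-\lambda\mathcal P_c=Z(\mathcal A-\lambda\mathcal P)Z^{-1}$, which proves the first claim. It also gives

$$[(\mathcal A-\lambda\mathcal P)^{-1}]_{kl}=(1-\lambda)^{j_l-j_k}[(\mathcal A-\lambda\mathcal P_c)^{-1}]_{kl}.$$

Multiply by $(1-\lambda)^m\varphi(\lambda)$ and integrate over a large circle. Since $m+j_l-j_k\ge0$, Cauchy's formula yields (4). ∎

## 3. Scalings with real eigenvalues

For $\lambda\ge1$, let $F(\lambda)$ be the symmetric block-tridiagonal matrix with diagonal blocks $A_k-\lambda\widehat S_k$ and subdiagonal blocks $\sqrt{\lambda-1}\,B_k$. Block elimination in $F(\lambda)$ produces exactly the pivots (3), so $\det F(\lambda)=\pm\det(\mathcal A-\lambda\mathcal P)$. If $A_e\prec\widehat S_e$, the even part of $F(\lambda)$ is negative definite. Eliminating it leaves

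$$\Sigma(\lambda)=A_o-\lambda\widehat S_o+(\lambda-1)B(\lambda\widehat S_e-A_e)^{-1}B^\top .$$

Let $P_k$ and $Q_k$ be the sums of $1/\alpha_j$ over the even and the odd indices $j\le k$, respectively. Let $\beta_e$ and $\beta_o$ be the largest $\beta_k$ with $k$ even and odd, respectively, and define

$$\lambda_-=\frac1{1+\max\{P_N,Q_N\}},\qquad \lambda_+=\max\{1,\ 2\beta_o,\ 4\beta_e\beta_o\}.$$

**Lemma 2.** *For every member of $\mathcal C(\boldsymbol\alpha,\boldsymbol\beta)$, the real eigenvalues of $X$ are at least $\lambda_-$. If $A_e\prec\widehat S_e$, they are at most $\lambda_+$.*

*Proof.* For $\lambda<0$ all pivots are SPD. Let $0\le\lambda<\lambda_-$. Set $\ell_{-2}=\ell_{-1}=1-\lambda$ and $\ell_k=\ell_{k-2}-\lambda/\alpha_k$, so that $0<\ell_k\le1-\lambda$. We claim that

$$\ell_kI\preceq Y_k\preceq\frac{1-\lambda}{\ell_{k-1}}I .$$

This is clear for $k=0$. If it holds for $k-1$, the spectrum of $(1-\lambda)Y_{k-1}^{-1}$ lies in $[\ell_{k-2},(1-\lambda)/\ell_{k-1}]$. This interval contains $1$, and $A_k+B_kB_k^\top=I$. Hence it also contains the spectrum of $A_k+(1-\lambda)B_kY_{k-1}^{-1}B_k^\top$. Subtracting $\lambda\widehat S_k$ proves the claim, so $\lambda$ is not an eigenvalue.

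Now let $A_e\prec\widehat S_e$, and let $\lambda>1$ be an eigenvalue. Then $\Sigma(\lambda)v=0$ for some $v\ne0$. Since $(\lambda-1)(\lambda\widehat S_e-A_e)^{-1}\preceq\widehat S_e^{-1}\preceq\beta_eI$, we obtain, omitting terms with indices out of range,

$$
\begin{aligned}
\frac{\lambda}{\beta_o}\|v\|^2&\le v^\top A_ov+\beta_e\sum_{j\text{ even}}\|B_jv_{j-1}+B_{j+1}^\top v_{j+1}\|^2\\
&\le\sum_{k\text{ odd}}\Big(v_k^\top A_kv_k+2\beta_e\|B_k^\top v_k\|^2+2\beta_e\|v_k\|^2\Big)\le\max\{2,4\beta_e\}\|v\|^2 .\qquad∎
\end{aligned}
$$

**Definition 2.** For $\alpha_0<1<\sigma$, define recursively

$$g_0=\frac\sigma{\alpha_0}-1,\qquad h_k=\frac1{g_{k-1}}-\frac{\sigma}{(\sigma-1)\alpha_k}\quad(k\text{ odd}),\qquad g_k=\frac\sigma{\alpha_k}+\frac1{h_{k-1}}\quad(k\ge2\text{ even}). \tag{5}$$

Up to non-zero factors, these numbers are the ratios $V_{k+1}(\sigma)/V_k(\sigma)$ of the polynomials of [3]. The corresponding parameters there are $\gamma_E^{(0)}=\alpha_0$, and $\gamma_E^{(k)}=0$, $\gamma_R^{(k)}=\alpha_{k-1}\alpha_k$ for $k\ge1$.

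**Lemma 3.** *If $\alpha_0<1$ and*

$$\Big(\sum_{i=0}^{m-1}\frac1{\alpha_{2i}}\Big)\Big(\sum_{i=0}^{m-1}\frac1{\alpha_{2i+1}}\Big)\le\frac14, \tag{6}$$

*then $h_1,h_3,\dots,h_{2m-1}$ are positive for $\sigma=2$.*

*Proof.* We show that $h_k>1/(2P_k)-2Q_k$, the right-hand side being non-negative by (6). For $k=1$ this follows from $0<g_0<2P_1$.

Next, $h_{k+2}=\psi(h_k)-2/\alpha_{k+2}$, where $\psi(h)=h/(1+2h/\alpha_{k+1})$. On $[0,\infty)$ the map $\psi$ is strictly increasing with Lipschitz constant $1$, and $\psi(1/(2P_k))=1/(2P_{k+2})$. Hence $\psi(h_k)>1/(2P_{k+2})-2Q_k$, which completes the induction. ∎

**Theorem 1.** *Let $(\mathcal A,\mathcal P)\in\mathcal C(\boldsymbol\alpha,\boldsymbol\beta)$ satisfy one of the following:*

*(a) $\beta_k<1$ for all even $k$;*

*(b) $\beta_0<1$ and $A_1=\dots=A_N=0$.*

*Suppose that $h_1,h_3,\dots,h_{2m-1}>0$ for some $\sigma>1$. Define*

$$\mathcal G=\operatorname{diag}(A_e-\widehat S_e,\ \widehat S_o),\qquad \mathcal H=\mathcal G\,(X_c-\sigma I).$$

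*Then $\mathcal H$ and $\mathcal HX_c$ are SPD, and all eigenvalues of $\mathcal P^{-1}\mathcal A$ lie in $[\lambda_-,\lambda_+]$.*

*Proof.* In both cases $A_e\prec\widehat S_e$. We first show by induction that

$$(\sigma-1)\widehat S_k\preceq-Y_k(\sigma)\preceq g_kI\quad(k\text{ even}),\qquad Y_k(\sigma)\succeq(\sigma-1)h_kI\quad(k\text{ odd}). \tag{7}$$

For $k=0$ we have $-Y_0=\sigma\widehat S_0-I$. For even $k\ge2$ we have

$$-Y_k=\sigma\widehat S_k-A_k+(\sigma-1)B_kY_{k-1}^{-1}B_k^\top .$$

In either case both bounds follow directly. For odd $k$,

$$Y_k\succeq A_k+\frac{\sigma-1}{g_{k-1}}B_kB_k^\top-\frac\sigma{\alpha_k}I\succeq\Big(\frac{\sigma-1}{g_{k-1}}-\frac\sigma{\alpha_k}\Big)I=(\sigma-1)h_kI .$$

The second inequality uses $g_{k-1}\ge\sigma-1$ in case (a), and $B_kB_k^\top=I$ in case (b).

By (7), the number of positive eigenvalues of $F(\sigma)$ equals the order of $A_o$. The even part of $F(\sigma)$ is negative definite, so Sylvester's law of inertia gives $\Sigma(\sigma)\succ0$.

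Now apply a further block-diagonal congruence that turns every $\widehat S_k$ into $I$. Write $E,C,R$ for the transformed $A_e,A_o,B$. Then $E\prec I$ and

$$X_c=\begin{bmatrix}E&R^\top\\ R(E-I)&RR^\top+C\end{bmatrix},\qquad
\mathcal H=\begin{bmatrix}(I-E)(\sigma I-E)&(E-I)R^\top\\ R(E-I)&RR^\top+C-\sigma I\end{bmatrix}. \tag{8}$$

The leading block of $\mathcal H$ is SPD. Its Schur complement is $C-\sigma I+(\sigma-1)R(\sigma I-E)^{-1}R^\top$, which is congruent to $\Sigma(\sigma)$. Hence $\mathcal H$ is SPD.

Both $\mathcal G$ and $\mathcal GX_c$ are symmetric, and therefore so are $\mathcal GX_c^2=X_c^\top\mathcal GX_c$ and $\mathcal HX_c$. Thus $X_c$ is self-adjoint in the $\mathcal H$-inner product. By Lemmas 1 and 2, its eigenvalues are those of $X$ and lie in $[\lambda_-,\lambda_+]$. In particular $\mathcal HX_c$ is SPD. ∎

Two scalars always suffice to meet these hypotheses. First multiply all even-numbered $\widehat S_k$ by a number large enough for (a). Then multiply all odd-numbered ones by a number small enough for (6).

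**Corollary 1.** *Under the assumptions of Theorem 1, let $\rho=(\sqrt{\lambda_+/\lambda_-}-1)/(\sqrt{\lambda_+/\lambda_-}+1)$.*

*(i) For $X_c\boldsymbol x=\mathcal P_c^{-1}\boldsymbol b$, the errors of CG in the $\mathcal H$-inner product satisfy $\|e_j\|_{\mathcal HX_c}\le2\rho^j\|e_0\|_{\mathcal HX_c}$.*

*(ii) For $X\boldsymbol x=\mathcal P^{-1}\boldsymbol b$, the residuals of GMRES in the inner product of $\mathcal D=\operatorname{diag}(\widehat S_k)$ satisfy $\|r_{m+j}\|_{\mathcal D}\le c\,\rho^j\|r_0\|_{\mathcal D}$. The constant $c$ depends only on $N,\boldsymbol\alpha,\boldsymbol\beta,\sigma$.*

*Proof.* Part (i) is the standard CG estimate. For (ii), call a quantity bounded if it has a bound depending only on $N,\boldsymbol\alpha,\boldsymbol\beta,\sigma$.

By (7), the matrices $Y_k(\sigma)^{-1}$ are bounded. Block elimination then shows that $F(\sigma)^{-1}$ is bounded, and hence so is its submatrix $\Sigma(\sigma)^{-1}$. In the coordinates of (8), where $\mathcal D=I$, the matrices $(I-E)^{-1}$, $X_c$, $\mathcal P$ and $\mathcal P_c^{-1}$ are bounded. It follows that $\mathcal H$ and $\mathcal H^{-1}$ are bounded.

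Let $\varphi$ be the Chebyshev polynomial of degree $j$ for $[\lambda_-,\lambda_+]$, normalized by $\varphi(0)=1$. Then $\|\varphi(X_c)\|\le2\operatorname{cond}(\mathcal H)^{1/2}\rho^j$, and (4) gives $\|(I-X)^m\varphi(X)\|\le c\rho^j$. Finally, $(1-\lambda)^m\varphi(\lambda)$ is an admissible residual polynomial at step $m+j$. ∎

**Remark 2.** As in [5], CG needs no products with the $\widehat S_k$. Indeed, $\mathcal P_cv=w$ implies $\mathcal Gv=(A_ev_e-w_e,\ Bv_e-w_o)$. For a residual $r$ and a search direction $d$, the required scalars are

$$(\mathcal Gr)^\top(X_cr-\sigma r)\qquad\text{and}\qquad(\mathcal GX_cd)^\top(X_cd-\sigma d).$$

Once $\mathcal Ar$ and $X_cr$ are computed, the vectors $X_cd$, $\mathcal Ad$ and $\mathcal P_cr$ follow from the CG recurrences. Each step therefore costs one product with $\mathcal A$ and one solve with $\mathcal P_c$, plus products with $A_e$ and $B$ for the inner products.

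**Corollary 2.** *Let $\beta_k=\kappa\alpha_k$ for all $k$, with $\kappa>1$.*

*(i) Scale so that $\beta_k=1/2$ for even $k$ and $\alpha_k=8\kappa m^2$ for odd $k$. Then Theorem 1 applies to the whole class, and $\lambda_+/\lambda_-\le4(N+1)^2(N+3)\kappa^3$.*

*(ii) If $A_1=\dots=A_N=0$, scale instead so that $\beta_0=1/2$, $\beta_k=m/2$ for even $k\ge2$, and $\alpha_k=16\kappa m$ for odd $k$. Then Theorem 1 applies, and $\lambda_+/\lambda_-\le40(N+1)^2\kappa^3$.*

*Proof.* In (i) the two sums in (6) equal $2\kappa m$ and $1/(8\kappa m)$. Moreover $\lambda_+=16\kappa^2m^2$ and $1/\lambda_-\le\kappa(N+3)$.

In (ii) we have $P_N\le4\kappa$ and $Q_N=1/(16\kappa)$, so (6) holds. Moreover $\lambda_+=32\kappa^2m^2$ and $1/\lambda_-\le5\kappa$. In both cases we conclude with $2m\le N+1$. ∎

## 4. Necessary conditions for the absence of complex eigenvalues

We refer to the block indices as *levels*. A *chain* on the levels $j,\dots,k$ is a member of the class with $n_i=1$ for $j\le i\le k$ and $n_i=0$ otherwise. Write $\widehat S_i=1/a_i$ and $B_i=\sqrt{\theta_i}$. By (2), the numbers $a_i\in[\alpha_i,\beta_i]$ and $\theta_i\in[0,1]$, the latter for $i>j$, can be chosen freely. The pivots of a chain are the rational functions

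$$y_j=1-\frac\lambda{a_j},\qquad y_i=1-\theta_i-\frac\lambda{a_i}+\frac{(1-\lambda)\theta_i}{y_{i-1}}, \tag{9}$$

all equal to $1$ at $\lambda=0$. A useful special case is

$$y_i=(1-\lambda)\Big(\frac1{a_i}+\frac{\theta_i}{y_{i-1}}\Big)\qquad\text{if }a_i>1\text{ and }\theta_i=1-\frac1{a_i}. \tag{10}$$

We shall use an elementary perturbation fact. Let $\Phi,\Psi$ be real analytic near $\mu\in\mathbb R$, with $\Phi(\lambda)=c(\lambda-\mu)^r+\cdots$ and $r\ge2$.

**(P)** *If $\varepsilon$ is small and $c\,\varepsilon\,\Psi(\mu)<0$, then $\Phi=\varepsilon\Psi$ has a non-real solution, which tends to $\mu$ as $\varepsilon\to0$.*

Indeed, the solutions near $\mu$ are $\mu+(\varepsilon\Psi(\mu)/c)^{1/r}(1+o(1))$, one for each $r$-th root. Whenever we apply (P), the pivots already eliminated are finite and non-singular in a punctured neighbourhood of $\mu$. The non-real solution is therefore an eigenvalue.

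### 4.1. Structure of real classes

**Lemma 4.** *In a real class, let $f$ and $\tilde f$ be the last pivots of two chains, possibly equal, that end at the same level $k$. Assume that both have $\alpha_k<a_k<\beta_k$. If $f(\mu)=\tilde f(\mu)=0$ for some $\mu>0$, then $f'(\mu)\tilde f'(\mu)>0$.*

*Proof.* Adding a small $\varepsilon$ of either sign to $\widehat S_k$ keeps a chain in the class and replaces $f$ by $f-\varepsilon\lambda$. By (P), the zero $\mu$ of $f$ must be simple, and likewise for $\tilde f$.

Now take the direct sum of the two chains, and give its $2\times2$ block $\widehat S_k$ small off-diagonal entries $t$. The result is still in the class, and its last pivot has determinant $f\tilde f-t^2\lambda^2$. By (P), the product $f'(\mu)\tilde f'(\mu)$ cannot be negative. ∎

Call level $k$ *high* if $\beta_k>1$, and *low* otherwise.

**Lemma 5.** *In a real class the following hold.*

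*(i) For all $k\ge1$, $a\in[\alpha_{k-1},\beta_{k-1}]$ and $a'\in[\alpha_k,\beta_k]$,*

$$a\ge\frac{4a'}{(1+a')^2}. \tag{11}$$

*(ii) If $k\ge1$ is low, then $\beta_k\le\alpha_{k-1}$. If $k$ is high and $k-1$ is low, then $\alpha_k>1/\alpha_{k-1}>1$.*

*(iii) If $k\ge2$ is high, then $k-1$ is low and $\alpha_{k-2}\ge1$. In particular, $k-2$ is high.*

*Proof.* (i) The eigenvalues of the chain on $k-1,k$ with $\theta_k=1$ are the roots of

$$\lambda^2-a(1+a')\lambda+aa'. \tag{12}$$

Inequality (11) says that the discriminant is non-negative.

(ii) The first claim is (11) with $a'=\beta_k\le1$. For the second, $\alpha_{k-1}<1$, so (11) excludes $a'=1$. Hence $\alpha_k>1$, and (11) gives $\alpha_{k-1}\alpha_k\ge4\alpha_k^2/(1+\alpha_k)^2>1$.

(iii) Suppose that $k-1$ is high. Take a chain on $k-2,k-1,k$ with $a_{k-2}\ne1$, $a_{k-1}>1$, an interior value $a_k>1$, and $\theta_k=1-1/a_k$. Then

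$$y_{k-1}(1)=1-\theta_{k-1}-1/a_{k-1},$$

which takes arbitrarily small values of both signs as $\theta_{k-1}$ varies in $[0,1]$. Whenever it is non-zero, (10) gives $y_k(1)=0$ and $y_k'(1)=-1/a_k-\theta_k/y_{k-1}(1)$. This slope takes both signs, contrary to Lemma 4. So $k-1$ is low.

Next suppose that $\mu:=\alpha_{k-2}<1$. Put $a=\alpha_{k-1}<1$ and $w=\alpha_k$. Then $\mu>a$ by (11), and $aw>1$ by (ii). Consider the chain on $k-2,k-1,k$ with

$$(a_{k-2},a_{k-1},a_k)=(\mu,a,w),\qquad \theta_{k-1}=\varepsilon,\qquad\theta_k=1-e/w,\qquad 1\le e\le w .$$

Eliminating its two outer levels gives the eigenvalue equation

$$\chi(\lambda)\Big(1-\frac\lambda\mu\Big)=\varepsilon\lambda\Big(1-\frac1\mu\Big),\qquad \chi(\lambda)=1-\frac\lambda a+(w-e)\frac{1-\lambda}{e-\lambda}.$$

For $e=w$ we have $\chi(\mu)=1-\mu/a<0$, and for $e=1$ we have $\chi(\mu)=w-\mu/a>0$. Choose $e$ such that $\chi(\mu)=0$. Then

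$$\chi'(\mu)=-\frac1a+\frac{(w-e)(1-e)}{(e-\mu)^2}<0 .$$

For small $\varepsilon>0$, (P) applies with $c=-\chi'(\mu)/\mu>0$ and $\Psi(\mu)=\mu-1<0$. It produces a complex eigenvalue, a contradiction. ∎

**Lemma 6.** *In a real class, suppose that the levels $j,\dots,j+2q-1$ are alternately low and high, with $j$ low. For $i=1,\dots,q$, choose values $x_i=a_{j+2i-2}$ and $w_i=a_{j+2i-1}$ in the interiors of their intervals. Consider the chain with $\theta=1-1/w_i$ on the high levels, and $\theta=1$ on the low levels after the first.*

*For $\lambda$ slightly larger than $1$, its pivots are negative on the low levels and positive on the high levels. Moreover,*

$$\Big(\sum_{l=1}^i\frac1{x_l}-1\Big)\Big(\sum_{l=i}^q\frac1{w_l}\Big)<1,\qquad i=1,\dots,q. \tag{13}$$

*Proof.* We have $x_i<1<w_i$ and $x_iw_i>1$ by Lemma 5(ii). Write the pivots on the $i$-th low and high levels as $-G_i(\lambda)$ and $(\lambda-1)H_i(\lambda)$. By (9) and (10),

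$$G_1=\frac\lambda{x_1}-1,\qquad H_i=\frac{1-1/w_i}{G_i}-\frac1{w_i},\qquad G_{i+1}=\frac\lambda{x_{i+1}}+\frac1{H_i}.$$

We claim that all $G_i(1)$ and $H_i(1)$ are finite and positive. This is clear for $G_1(1)$, and it follows for $G_{i+1}(1)$ once it is known for $H_i(1)$.

Suppose that it holds for $G_i(1)$. The chain truncated at the $i$-th high level has a last pivot that vanishes at $1$ with slope $H_i(1)$. Compare it with the two-level chain having the same $x_i$, $w_i$ and $\theta=1-1/w_i$. The last pivot of that chain vanishes at $1$ with slope

$$\frac{1-1/w_i}{1/x_i-1}-\frac1{w_i}=\frac{x_iw_i-1}{w_i(1-x_i)}>0 .$$

Lemma 4 gives $H_i(1)>0$. This proves the claim, and with it the sign pattern.

At $\lambda=1$ the recurrences now imply $1/G_i>H_i+1/w_i$ and $H_i>1/G_{i+1}$. Summation gives $1/G_i>\sum_{l\ge i}1/w_l$. They also imply $1/H_i>G_i$, whence $G_{i+1}>G_i+1/x_{i+1}$ and $G_i\ge\sum_{l\le i}1/x_l-1$. These two estimates give (13). ∎

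**Theorem 2.** *Let $\mathcal C(\boldsymbol\alpha,\boldsymbol\beta)$ be real. Let $p$ be its last high level, with $p=0$ if there is none, and put $q=\lfloor p/2\rfloor$ and $j=p-2q+1$. Then*

$$\beta_k\le\min\{1,\alpha_{k-1}\}\qquad\text{for }p<k\le N. \tag{14}$$

*If $p\ge2$, the levels $j,\dots,p$ are alternately low and high, and*

$$\Big(\sum_{l=1}^i\frac1{\alpha_{j+2l-2}}-1\Big)\Big(\sum_{l=i}^q\frac1{\alpha_{j+2l-1}}\Big)\le1,\qquad i=1,\dots,q. \tag{15}$$

*Proof.* Lemma 5(ii) gives (14). Lemma 5(iii), applied with $k=p,p-2,\dots$ as long as $k\ge2$, gives the alternation. Letting the parameters in (13) tend to their lower endpoints gives (15). ∎

Condition (15) has the form of Muckenhoupt's criterion for a weighted Hardy inequality [12]. It is a necessary counterpart of the sufficient condition (6).

### 4.2. The exact threshold for alternating scalings

**Theorem 3.** *Let $\beta_k\le1$ for all even $k$ and $\beta_k>1$ for all odd $k$. Then $\mathcal C(\boldsymbol\alpha,\boldsymbol\beta)$ is real if and only if, for some $\sigma>1$, the numbers (5) satisfy $h_k>0$ for all odd $k<2m-1$, and $h_{2m-1}\ge0$.*

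*Proof.* Suppose that such a $\sigma$ exists, and let $\alpha_k<\alpha_k'<\beta_k'<\beta_k$ for all $k$. Replacing $\boldsymbol\alpha$ by $\boldsymbol\alpha'$ strictly increases every $h_k$. Hence $\mathcal C(\boldsymbol\alpha',\boldsymbol\beta')$ is real by Theorem 1(a). By (2), every member of $\mathcal C(\boldsymbol\alpha,\boldsymbol\beta)$ is a limit of members of such classes, so it has a real spectrum.

Conversely, let the class be real, and fix interior values $a_0,\dots,a_{2m-1}$. For $s\in[0,1]$ consider the chain on $0,\dots,2m-1$ with

$$\theta_k=1\quad(k\ge2\text{ even}),\qquad \theta_k=1-\frac{1-s}{a_k}>0\quad(k\text{ odd}).$$

Let $F(\lambda,s)$ be its symmetric tridiagonal matrix from Section 3, and let $\eta(\lambda,s)$ be the $m$-th largest eigenvalue of this matrix. Let $J$ be the set of $s$ such that $\eta(\lambda,s)>0$ for some $\lambda>1$. This set is open in $[0,1]$, and it contains $0$ by Lemma 6.

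Suppose that $J\ne[0,1]$, and let $s^*>0$ be the smallest point outside $J$. The matrix $F(\lambda,s)$ is negative definite for large $\lambda$, uniformly in $s$. The diagonal matrix $F(1,s^*)$ is also negative definite. By compactness, $\eta(\cdot,s^*)$ therefore attains the maximum value $0$ at some $\lambda^*>1$.

The tridiagonal matrix $F(\lambda^*,s^*)$ is unreduced, so its eigenvalues are simple. Hence $\eta(\cdot,s^*)$ is smooth near $\lambda^*$, and $\det F(\cdot,s^*)$ has a multiple zero there. For the same reason, the leading principal minor of order $2m-1$ does not vanish at $\lambda^*$. The last pivot thus has a multiple zero, contrary to Lemma 4. We conclude that $1\in J$.

Choose $\sigma>1$ such that $\eta(\sigma,1)>0$ and no leading principal minor of $F(\sigma,1)$ vanishes. At least $m$ of the $2m$ pivots are then positive. All diagonal entries of $F(\sigma,1)$ are negative. Consequently the first pivot is negative, and so is every pivot that follows a positive one. The signs must therefore alternate. These pivots are $-g_k$ and $(\sigma-1)h_k$, computed from (5) with $a_k$ in place of $\alpha_k$. Thus all these $h_k$ are positive.

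Finally let $a_k\to\alpha_k$ for all $k$. The inequality $h_1>0$ reads

$$a_0a_1>\frac{\sigma(\sigma-a_0)}{\sigma-1}. \tag{16}$$

Since $\alpha_0<1$, it confines $\sigma$ to a compact subset of $(1,\infty)$, and we pass to a convergent subsequence. For odd $k<2m-1$, the inequality $h_{k+2}>0$ implies $h_k>1/a_{k+2}$. Hence these $h_k$ remain positive in the limit, while $h_{2m-1}\ge0$. ∎

**Remark 3.** For standard and double saddle-point systems ($N=1,2$) we have $m=1$. Minimizing the right-hand side of (16) over $\sigma$ turns the criterion of Theorem 3 into

$$\alpha_0\alpha_1\ge\big(1+\sqrt{1-\alpha_0}\big)^2 .$$

## 5. Bounds for the optimal eigenvalue ratio

We now show that no choice of $N+1$ scaling factors improves on Corollary 2(i) by more than an absolute constant.

**Theorem 4.** *For all $N\ge2$ and $\kappa\ge2$,*

$$\Big(\frac{\kappa N}{10}\Big)^3\le K^*(N,\kappa)\le(3\kappa N)^3 .$$

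*Proof.* The upper bound follows from Corollary 2(i), because $4(N+1)^2(N+3)\le27N^3$ for $N\ge2$.

For the lower bound, take any real class with $\beta_k=\kappa\alpha_k$. Let $\Lambda_+$ and $\Lambda_-$ be the supremum and the infimum of its eigenvalues, so that $K=\Lambda_+/\Lambda_-$ by Remark 1. One-level chains show that every point of every $[\alpha_k,\beta_k]$ is an eigenvalue. With $p,q,j$ as in Theorem 2, it follows from (14) that

$$K\ge\beta_p/\alpha_N\ge\kappa^{N-p+1}. \tag{17}$$

We shall also use $2^{n-3}\ge n^3/32$, which holds for all positive integers $n$.

*The case $p\le1$.* We claim that $K\ge\kappa^{N+1}/2$. For $p=0$ this follows from (17).

For $p=1$ put $\gamma=\min\{1,\alpha_1\}$. Inequality (11) with $a'=\max\{1,\alpha_1\}$ gives $\alpha_0\alpha_1\ge\gamma$. The sum of the roots of (12) then shows that $\Lambda_+\ge\beta_0\beta_1/2\ge\kappa^2\gamma/2$. By (14), $\Lambda_-\le\alpha_N\le\gamma\kappa^{1-N}$, and the claim follows. Hence

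$$K\ge\kappa^32^{N-3}\ge(\kappa N)^3/32 .$$

*The case $p\ge2$: a large eigenvalue.* Every low level has $1/\alpha_k\ge\kappa$. Apply (15) with $i=\lceil q/2\rceil$. The first factor is at least $i\kappa-1\ge i\kappa/2$. Therefore some high level satisfies $\alpha_k\ge i(q-i+1)\kappa/2\ge\kappa q^2/8$. Since $\beta_k=\kappa\alpha_k$ is an eigenvalue,

$$\Lambda_+\ge\kappa^2q^2/8. \tag{18}$$

*The case $p\ge2$: a small eigenvalue.* We claim that

$$\Lambda_-\le\frac3{2\kappa q}. \tag{19}$$

For $q=1$ this follows from $\Lambda_-\le\alpha_j\le1/\kappa$. Let $q\ge2$, put $\lambda=3/(2\kappa q)\le3/8$, and suppose that $\Lambda_->\lambda$.

Take the chain on $j,\dots,p-1$ with all $\theta_k=1$. Choose the values $x_i=\alpha_{j+2i-2}$ on the low levels and $w_i=\beta_{j+2i-1}$ on the high levels. Then $1/x_i\ge\kappa$, and Lemma 5(ii) gives $w_i>\kappa/x_i\ge4$.

Every truncation of this chain belongs to the class, and so has no eigenvalue in $[0,\lambda]$. By induction on the level, all pivots are positive on $[0,\lambda]$. Let $u_i$ be the value at $\lambda$ of the pivot on the $i$-th low level. Two steps of (9) give

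$$u_1=1-\frac\lambda{x_1},\qquad u_{i+1}=\frac{u_i}{1-\delta_iu_i}-\frac\lambda{x_{i+1}},\qquad\delta_i=\frac{\lambda}{(1-\lambda)w_i}\le\frac\lambda2\le\frac14 .$$

If $0<u_i\le1$, then

$$u_{i+1}\le u_i+\frac{\delta_i}{1-\delta_i}-\kappa\lambda\le u_i+\frac23\lambda-\kappa\lambda\le u_i-\frac23\kappa\lambda .$$

Since $u_1\le1-\kappa\lambda$, induction yields $u_q\le1-\frac23q\kappa\lambda=0$. This contradiction proves (19).

*The case $p\ge2$: conclusion.* Put $L=K^{1/3}/\kappa$ and $n=N-p+1$, so that $N\le2q+n$. By (18) and (19) we have $K\ge\kappa^3q^3/12$, and hence $q<2.3L$.

If $n\le2$, then $n\le2q<4.6L$. If $n\ge3$, then (17) gives $L^3\ge2^{n-3}\ge n^3/32$, so that $n<3.2L$. In both cases $N<10L$, which is the required bound. ∎

## 6. Conclusions

The complex eigenvalues produced by the block-triangular preconditioner can be removed by rescaling, for any number of blocks and with $A_1,\dots,A_N$ only semi-definite. After the scaling of Section 3, the even–odd form of the preconditioner admits CG. GMRES with the original ordering then obeys a square-root bound whose constant does not depend on the block sizes.

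For $N\ge2$ and a common block condition number $\kappa\ge2$, the price of a guaranteed real spectrum is a worst-case eigenvalue ratio of exact order $(\kappa N)^3$. When $A_1=\dots=A_N=0$, a ratio $O(\kappa^3N^2)$ is achievable, and we have not shown that this is optimal.

The lower bound concerns eigenvalue ratios for scalings that must work for a whole class. It does not bound iteration counts from below, and it does not apply to a scaling tuned to one matrix. Whether the short recurrences of CG make up for the wider spectrum in applications remains to be tested numerically.
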